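# Exploiting Hidden Structure: Stochastic Gradient Methods When the Raw Clusters Are Not Given

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sum of $n$ functions is easier to minimize if the functions are divided into $s$ clusters with similar gradients. For black-box functions, however, such a division cannot be checked: two functions may agree at every point queried so far and differ at the next. We ask how much a raw clustering helps if it *exists but is not given*, and we answer this up to logarithmic factors.

For condition number $\kappa$, strong convexity $\mu$, accuracy $\varepsilon$ and within-cluster variance $\sigma$, the optimal number of first-order queries is
$$\widetilde\Theta\Big(\min\Big\{n+\sqrt{n\kappa},\ \ ns+\sqrt{s\kappa}+\frac{\sigma}{\mu\varepsilon}\Big\}\Big).$$
We also give tight bounds for clusters with similar Hessians, and for exact clusters of a prescribed minimum size. Our algorithm AuditSVRG is told nothing about the clusters. It applies a Haar transformation to its own trajectory, so that a constant fraction of its attempts either make accelerated progress or expose new structure.

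## 1 Introduction

Many training problems have the form
$$\min_{x\in\mathbb R^d}\Big\{F(x)\stackrel{\rm def}=f(x)+\Psi(x)\stackrel{\rm def}=\frac1n\sum_{i=1}^nf_i(x)+\Psi(x)\Big\},\tag{1.1}$$
where each $f_i$ is convex and $L$-smooth, and $\Psi$ is a known $\mu$-strongly convex regularizer. A *query* returns $f_i(x)$ and $\nabla f_i(x)$ for one index $i$ and one point $x$. A *pass* is $n$ queries. Writing $\kappa=L/\mu$, Katyusha [1] solves (1.1) with $\widetilde O(n+\sqrt{n\kappa})$ queries, and this is optimal in general [22].

Similarity between the functions can reduce this cost. Following Hofmann et al. [16], Allen-Zhu, Yuan and Sridharan [3] introduced *raw clusterings*. An $(s,\sigma)$ raw clustering of functions is a partition $[n]=S_1\cup\dots\cup S_s$ such that, for every cluster and every $x$ in the domain of interest,
$$\frac1{|S_c|^2}\sum_{i,j\in S_c}\|\nabla f_i(x)-\nabla f_j(x)\|^2\le\sigma.\tag{1.2}$$
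Their ClusterSVRG method takes this partition as input. They obtain it from feature vectors in about three passes.

Condition (1.2) also makes sense when there are no feature vectors, for instance when $f_i$ is a client's private loss or the output of a simulator. The partition must then be discovered through queries. In this paper we determine when it is still worth exploiting.

### 1.1 Known Results and Our Notion of Hidden Clustering

The worst-case bound for ClusterSVRG in [3] equals that of SVRG. Later work treats each cluster as one noisy function [5]. In particular, the method of Kulunchakov and Mairal [18] gives
$$\text{given clustering:}\qquad\widetilde O\Big(s+\sqrt{s\kappa}+\frac\sigma{\mu\varepsilon}\Big).\tag{1.3}$$
Another line of work assumes that *all* Hessians are within $\beta$ of their mean, on average. It obtains $\widetilde O(n+n^{3/4}\sqrt{\beta/\mu})$ communications, with local proximal problems solved in between [17, 19].

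We call a clustering *hidden* if it exists but the algorithm does not receive it. The bound (1.3) then does not apply, and global similarity fails because different clusters can be far apart. We know of no earlier guarantee better than $\widetilde O(n+\sqrt{n\kappa})$ for hidden raw clusterings.

### 1.2 Our New Results

We work with $(s,\sigma,\beta)$ raw clusterings (Definition 2.1). They include (1.2) as the case $\beta=0$, and within-cluster Hessian similarity as the case $\sigma=0$. Define
$$Q\stackrel{\rm def}=ns+\sqrt{s\kappa}+\frac{\sigma}{\mu\varepsilon}+n^{3/4}\sqrt{\frac\beta\mu}.\tag{1.4}$$

- AuditSVRG uses $\widetilde O(Q)$ queries without knowing the partition, $s$, $\sigma$ or $\beta$ (Theorem 3.4).
- For $s\ge2$, every randomized algorithm needs $\Omega(\min\{n+\sqrt{n\kappa},Q\})$ queries (Theorem 4.1). Running AuditSVRG alongside Katyusha is therefore optimal up to logarithms.
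- If $\sigma=\beta=0$ and each cluster has at least $n/N$ members, the complexity is $\widetilde\Theta(n+\min\{\sqrt{N\kappa},\,Ns+\sqrt{s\kappa}\})$ (Theorem 5.1).

For clusters of identical functions, the first two results give three regimes.

| condition number | no clustering | hidden clustering | given clustering |
|---|---|---|---|
| $n\le\kappa\le ns^2$ | $\sqrt{n\kappa}$ | $\sqrt{n\kappa}$ | $\sqrt{s\kappa}$ |
| $ns^2\le\kappa\le n^2s$ | $\sqrt{n\kappa}$ | $ns$ | $\sqrt{s\kappa}$ |
| $n^2s\le\kappa$ | $\sqrt{n\kappa}$ | $\sqrt{s\kappa}$ | $\sqrt{s\kappa}$ |

In the worst case, a hidden clustering is thus useless in the first regime. In the last regime it gives the full speed-up $\sqrt{n/s}$.

**Techniques Behind AuditSVRG.** We maintain a subspace of $\mathbb R^n$ that stands in for the span of the cluster indicators, and we sample batches that are balanced on it. Such a batch may have enormous variance at a few unknown steps. This is a serious problem for an accelerated method, which carries its errors forward, and we cannot afford a pass at every step to find them.

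Our main lemma shows that this problem can be overcome with no assumption on the variance. With good probability, either the run converges as if the variance had been small throughout, or a polylogarithmic number of passes produces a certificate that it was not.

### 1.3 To Practitioners

Our bounds count queries, so they are relevant when function evaluations are the main expense. Between queries, AuditSVRG works with an $n\times n$ matrix and takes proximal steps constrained to a ball. We have not optimized the logarithmic factors and report no experiments. For least squares with visible feature vectors, we claim no improvement over the ClusterACDM method of [3].

### 1.4 Other Related Work

Faghri et al. [13] cluster gradients during training to reduce variance. Cosentino et al. [8] periodically replace the data by a weighted subset that matches the current gradient. Closest to our question, Dorn [12] determines the cost of finding a stationary point of a nonconvex sum when supplied gradient predictions are exact except on a few unknown components. The difficulty there, that a component can look ordinary at all earlier queries, also underlies our term $ns$. In our problem no predictions are supplied, and every function may differ from its cluster.

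We use several existing ideas:

- balanced sampling [11], with the rounding argument of Bansal [4];
- accelerated proximal steps [21], written with running averages [9];
- recursive regularization [2] and inexact SVRG snapshots [14];
- the determinant potential used in online row sampling [7];
- self-normalization of symmetric martingales [10].

Our lower bounds use random rotations as in [22] and a wall against large queries in the spirit of [6]. Section 5 uses statistical preconditioning [15] and relative smoothness [20].

**Roadmap.** Section 2 gives definitions and tools. Section 3 presents AuditSVRG, Section 4 the lower bound, and Section 5 the result for large clusters. The proofs are in Appendices A, B and C.

## 2 Preliminaries

Regularizers are proper, closed and convex, and $\kappa\ge1$. An algorithm knows $L,\mu,\varepsilon$, a starting point, and a bound $\Delta\ge2\varepsilon$ on its objective gap. The minimizer of $F$ is $x^*$. The $\widetilde O$ notation hides powers of $\ell\stackrel{\rm def}=\log_2(2n\kappa\Delta/\varepsilon)$. We write $D_h(u,x)=h(u)-h(x)-\langle\nabla h(x),u-x\rangle$.

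### 2.1 Raw Clustering

**Definition 2.1.** *A partition of $[n]$ into at most $s$ sets $S_c$ is an $(s,\sigma,\beta)$ raw clustering if, for all $x,y\in\operatorname{dom}\Psi$,*
$$\frac1n\sum_c\frac1{|S_c|}\sum_{i,j\in S_c}\big\|\nabla(f_i-f_j)(x)-\nabla(f_i-f_j)(y)\big\|^2\le4\sigma+\beta^2\|x-y\|^2.$$

Let $\pi=\mathbf 1/n\in\mathbb R^n$. For a subspace $W\subseteq\mathbb R^n$ with orthogonal projector $P_W$, and a matrix $Y$ with $n$ rows, define the seminorm
$$|Y|_W\stackrel{\rm def}=\|(I-P_W)Y\|_F/\sqrt n.$$
Let $W^*$ be the span of the cluster indicators. Definition 2.1 says that the matrix $Y$ with rows $\nabla f_i(x)-\nabla f_i(y)$ satisfies
$$|Y|_{W^*}^2\le2\sigma+\tfrac12\beta^2\|x-y\|^2.\tag{2.1}$$
Theorem 3.4 uses only (2.1) and $\dim W^*\le s$. It therefore also covers functions that are close to unknown linear combinations of $s$ unknown prototypes.

### 2.2 Convex Optimization

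We use the following acceleration scheme twice. Fix $A_0\ge0$ and $\eta>0$, and let $A_t=A_0+t$. Given points $y_t$ and directions $d_t$, set
$$x_t=\frac{A_{t-1}x_{t-1}+y_t}{A_t},\qquad z_t=z_{t-1}-\eta d_t,\qquad r_t=d_t+\frac{y_t-z_{t-1}}\eta.\tag{2.2}$$

**Lemma 2.2.** *For every $u$ and every differentiable convex $h$,*
$$\langle d_t,y_t-u\rangle=\frac{\|z_{t-1}-u\|^2-\|z_t-u\|^2-\|y_t-z_{t-1}\|^2}{2\eta}+\frac\eta2\|r_t\|^2,$$
$$\langle\nabla h(x_t),y_t-u\rangle\ge A_th(x_t)-A_{t-1}h(x_{t-1})-h(u)+D_h(u,x_t).$$

For an objective $\phi+\psi$ with $\phi$ smooth, a point $y$ and a subgradient $\zeta\in\partial\psi(y)$ have *residual* $\|\nabla\phi(y)+\zeta\|$. The next two lemmas produce small residuals.

**Lemma 2.3** (recursive regularization). *Let $\phi$ be convex and $M$-smooth, and let $\psi_0$ be $\lambda$-strongly convex. Put $\lambda_j=2^j\lambda$, and let $J\ge0$ be the least integer with $\lambda_J\ge M$. For any points $v_0,\dots,v_J$, define*
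$$\psi_{j+1}=\psi_j+\tfrac{\lambda_j}2\|\cdot-v_j\|^2,\qquad v_j^*=\arg\min(\phi+\psi_j),\qquad e_j=\|v_j-v_j^*\|.$$
*Then $\|v_{j+1}^*-v_j\|\le e_j$. Moreover, for any vector $e$, the point*
$$v_{J+1}=\arg\min\{\langle\nabla\phi(v_J)+e,\cdot\rangle+\psi_{J+1}\}$$
*has an explicit subgradient of $\psi_0$ with residual at most $3\|e\|+6\sum_{j=0}^J\lambda_je_j$.*

**Lemma 2.4** (SVRG with estimated snapshots). *In Lemma 2.3, let $\phi$ be an average of convex $M$-smooth functions, with $\|\nabla\phi\|\le B$ on $\operatorname{dom}\psi_0$. For each $\nu>0$ there is a procedure that requests $O((J+1)\log(2+B^2/\nu))$ estimates of $\nabla\phi$ at points of $\operatorname{dom}\psi_0$, and makes $O(1+M/\lambda)$ further queries per estimate. If every estimation error has conditional second moment at most $\nu$, the expected squared residual of its output is $O((J+1)^2\nu)$.*

## 3 AuditSVRG Algorithm

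### 3.1 Previous Solutions

When the clusters are given, one can draw a batch that gives each cluster exactly its true weight. Such a batch has no between-cluster variance. The following version of balanced sampling does the same for any subspace.

**Lemma 3.1.** *Let $\mathbf 1\in W$ and $b=\dim W$. There is a random vector $w\in\mathbb R_{\ge0}^n$ with at most $3b$ nonzero entries such that $\mathbb Ew=\pi$ and, for every fixed $Y$,*
$$\mathbb E\|Y^\top(w-\pi)\|^2\le\tfrac2b|Y|_W^2.$$

A *batch* is an independent draw of this vector. The weights are nonnegative, so the sampled function is always convex.

### 3.2 Our New Algorithm

**One audited run.** Consider $\Phi=\phi+\psi$, where $\phi$ is the average of $n$ convex $M$-smooth functions $\phi_i$. Fix a snapshot $\widetilde x\in\operatorname{dom}\psi$ and a radius $R$, and let
$$\mathcal B=\{x\in\operatorname{dom}\psi:\|x-\widetilde x\|\le R\}.$$
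After one pass at $\widetilde x$, we can query $h_i=D_{\phi_i}(\cdot,\widetilde x)$. Let $h$ be the average of the $h_i$. Let $\bar\psi$ equal $\psi+\langle\nabla\phi(\widetilde x),\cdot\rangle$ on $\mathcal B$ and $+\infty$ elsewhere. On $\mathcal B$ we have $\Phi=h+\bar\psi$ up to a constant.

Write $\mathbf h(x)=(h_i(x))_i\in\mathbb R^n$, and let $G(x)$ be the matrix with rows $\nabla h_i(x)$. Let $\mathcal V$ be the closed convex hull of $\{G(x)e:x\in\mathcal B,\ \|e\|\le1\}$. Integration along a segment gives
$$\mathbf h(x)-\mathbf h(x')\in\|x-x'\|\,\mathcal V\qquad(x,x'\in\mathcal B).\tag{3.1}$$

**Definition 3.2.** *A* probe *is a matrix $G(x)$ with $x\in\mathcal B$, or a vector in $\mathcal V$. Given a threshold $\tau$, a* witness *is a probe $Y$ with $|Y|_W>\tau$.*

Let $T=2^m$, and let $H$ be the orthogonal $T\times T$ Haar matrix. Its first row is constant, and we put $I_1=[T]$. Every other row $q$ is supported on a dyadic interval $I_q$, and takes the values $\pm|I_q|^{-1/2}$ on the two halves. For the iterates of Algorithm 1, define
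$$\xi_t=t\,\mathbf h(x_t)-(t-1)\mathbf h(x_{t-1}),\qquad\widehat\xi_q=\sum_tH_{qt}\xi_t.$$
The run has three kinds of *discrepancies*, each with attached probes.

| discrepancy | attached probes |
|---|---|
| $R\lVert r_t\rVert$ | every $G(x)$ to which step $t$ applied a batch |
| $X_t=\langle w_t-w_t',\xi_t\rangle$ | $\xi_t/(3R)$ |
| $Z_q=\langle\sum_tH_{qt}(w_t'-\pi),\widehat\xi_q\rangle$ | $\widehat\xi_q/(3R\sqrt{\lvert I_q\rvert})$ |

---

**Algorithm 1** AuditedRun

**Input:** $\Phi,\widetilde x,R,\tau$, a subspace $W\ni\mathbf 1$ of dimension $b$, and $p\in(0,\frac1{10}]$.

1. Let $T=2^m$ be the least power of two with $bT\ge32n/p$. Set $\nu=2\tau^2/b$, $\eta=R/\sqrt{T\nu}$, $A_0=0$ and $x_0=z_0=\widetilde x$.
2. For $t=1,\dots,T$, perform (2.2) as follows.
   - Apply Lemma 2.4, with $B=MR$, to the $(M/t)$-smooth functions $y\mapsto t\,h_i\big(\frac{(t-1)x_{t-1}+y}t\big)$ and the regularizer $\bar\psi+\frac1{2\eta}\|\cdot-z_{t-1}\|^2$. Estimate each requested gradient $\nabla h(x)$ by $G(x)^\top w$ with a fresh batch. This gives $y_t$ and $\zeta_t\in\partial\bar\psi(y_t)$.
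   - Draw fresh batches $w_t,w_t'$ and set $d_t=G(x_t)^\top w_t+\zeta_t$.
3. Compute all discrepancies. Unless all vanish, pick one with probability proportional to its square and compute its probes in full.
4. Compute $G(x_t)$ and $\mathbf h(x_t)/R$ in full for $\lceil\log_2(1/p)\rceil$ independent uniform $t\in[T]$.
5. If a computed probe is a witness, return it. Otherwise return $x_T$.

---

Our main lemma makes no clustering assumption.

**Lemma 3.3** (progress or witness). *Let $\Lambda=1/p+\log(2n+MR/\tau)$. AuditedRun makes at most $\Lambda^{O(1)}\big(n+\frac{bMR}{\tau\sqrt n}\big)$ queries. For every fixed $u\in\mathcal B$, with probability at least $1-5p$ it returns a witness or a point satisfying*
$$\Phi(x_T)-\Phi(u)\le\Lambda^{O(1)}\,\frac{\tau R}{\sqrt n}.$$

**High-Level Intuition.** The main error of the run is $\sum_t\langle\pi-w_t,\xi_t\rangle$. Its terms have mean zero, but they can be very skewed. A rare cluster may be missed at every step where it matters, and then the run drifts although no sample looks unusual.

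The Haar transformation removes this skewness. In every row except the first, $\pi$ cancels. The corresponding $Z_q$ is therefore both observable and *symmetric*. A sum of symmetric terms is unlikely to be large unless its sum of squares is large, and in that case sampling by squares finds the cause. The $\xi_t$ telescope, so the probe of an interval costs at most three passes however long the interval is.

**The full method.** We place audited runs inside an outer accelerated loop that checks its progress with exact gradients. Below, $C$ is a sufficiently large absolute constant.

---

**Algorithm 2** AuditSVRG$(K)$

Set $\eta=2/(\mu K)$, $\lambda=1/\eta$, $M=L/K$, $\gamma^2=\mu K\varepsilon/4$ and $\Sigma=0\in\mathbb R^{n\times n}$. At all times, $W$ is spanned by $\mathbf 1$ and the eigenvectors of $\Sigma$ with eigenvalue at least $1$.

Perform $\lceil\log_{4/3}(2\Delta/\varepsilon)\rceil$ stages. A stage starts with $A_0=K$ and $z_0=x_0$, takes $K$ steps of (2.2), and passes $x_K$ to the next stage. Step $t$ is as follows.

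1. Let $\phi_i(y)=A_tf_i\big(\frac{A_{t-1}x_{t-1}+y}{A_t}\big)$ and $\psi_0=\Psi+\frac\lambda2\|\cdot-z_{t-1}\|^2$.
2. Start from $y=\arg\min\{\langle\nabla\phi(z_{t-1}),\cdot\rangle+\psi_0\}$, with subgradient $-\nabla\phi(z_{t-1})$.
3. While the residual $g$ of $y$ exceeds $\gamma$, make an *attempt*, in the notation of Lemma 2.3:
   - Set $v_{-1}=y$, $\tau=\sqrt n\,g/\ell^C$ and $p=\frac1{10(J+1)}$.
   - For $j=0,\dots,J$, obtain $v_j$ from AuditedRun on $\phi+\psi_j$, with snapshot $v_{j-1}$ and radius $g/\lambda_j$. If a witness $Y$ is returned, add $YY^\top/(n\tau^2)$ to $\Sigma$ and end the attempt.
   - Compute $v_{J+1}$ with $e=0$. If its residual is at most $g/2$, replace $y$ by it.
4. Set $y_t=y$. With the corresponding $\zeta_t\in\partial\Psi(y_t)$, set $d_t=\nabla f(x_t)+\zeta_t$, so that $\|r_t\|\le\gamma$.

---

AuditSVRG tries $K=1,2,4,\dots$. It abandons a value of $K$ after $nK\ell^{C'}$ queries, where $C'$ is another absolute constant.

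**Theorem 3.4.** *The output of AuditSVRG is always an $\varepsilon$-approximate minimizer of $F$. If an $(s,\sigma,\beta)$ raw clustering exists, the expected number of queries is*
$$\widetilde O\Big(ns+\sqrt{s\kappa}+\frac\sigma{\mu\varepsilon}+n^{3/4}\sqrt{\beta/\mu}\Big).$$

Since the method has no clustering parameters, this bound holds for the best clustering of the given functions.

## 4 Lower Bound

**Theorem 4.1.** *Let $2\le s\le n$, $L\ge\mu>0$, $\sigma,\beta\ge0$ and $\varepsilon>0$, and let $d$ be sufficiently large. Take $\Psi=\frac\mu2\|\cdot\|^2$ and $\Delta=34\varepsilon$. Suppose a randomized algorithm finds an $\varepsilon$-approximate minimizer with probability $2/3$ whenever an $(s,\sigma,\beta)$ raw clustering exists. Then it makes*
$$\Omega\big(\min\{n+\sqrt{n\kappa},\,Q\}\big)$$
*queries in the worst case. For $\beta=0$, this holds even under the stronger condition (1.2).*

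There is no restriction on the span or norm of the query points.

**High-Level Intuition.** For the term $ns$, we give the links of a chain to about $s$ random indices and make all other functions identical. A link looks like the common function until the previous link has been found. Each link therefore needs a new search through the indices. Smoothness allows about $\sqrt{\kappa/n}$ links, which explains the threshold $\kappa=ns^2$.

## 5 Large Clusters

The hidden chain uses singleton clusters. For exact clusters, we can say precisely how the cost falls when small clusters are excluded.

**Theorem 5.1.** *Let $\sigma=\beta=0$, and suppose each of the at most $s$ hidden clusters has at least $n/N$ members, where $N\le n$ is known. Then*
$$\widetilde O\Big(n+\min\big\{\sqrt{N\kappa},\ Ns+\sqrt{s\kappa}\big\}\Big)$$
*queries suffice with probability $2/3$. This is optimal up to logarithms when $2\le s\le N$, $N\ge4$ and $N$ divides $n$.*

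In particular, hiding exact clusters of comparable sizes costs only $\widetilde O(1)$ passes. We leave the dependence on cluster sizes open when $\sigma$ or $\beta$ is positive.

# Appendix

## A Convergence Analysis for AuditSVRG

### A.1 Missing Lemmas

*Proof of Lemma 2.2.* For the identity, substitute $\eta d_t=z_{t-1}-z_t$ and $\eta r_t=y_t-z_t$, and expand. For the inequality, write $y_t-u=A_{t-1}(x_t-x_{t-1})+(x_t-u)$ and apply convexity to the first term. ∎

*Proof of Lemma 2.3.* Compare $\phi+\psi_{j+1}$ at $v_{j+1}^*$ and at $v_j^*$. Since $v_j^*$ minimizes $\phi+\psi_j$, we get $\|v_{j+1}^*-v_j\|\le e_j$. Hence $\|v_{j+1}-v_j\|\le e_j+e_{j+1}$ for $j\le J$.

Put $S=\sum_{j\le J}\lambda_je_j$. The point $v_{J+1}^*$ minimizes $\langle\nabla\phi(v_{J+1}^*),\cdot\rangle+\psi_{J+1}$, and $\psi_{J+1}$ is $\lambda_{J+1}$-strongly convex. Thus
$$\lambda_{J+1}e_{J+1}\le\|e\|+Me_J\le\|e\|+S.$$
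The optimality of $v_{J+1}$ gives
$$\zeta=-\nabla\phi(v_J)-e-\sum_{j\le J}\lambda_j(v_{J+1}-v_j)\in\partial\psi_0(v_{J+1}).$$
Using $\lambda_0+\dots+\lambda_j\le\lambda_{j+1}$, the residual is at most
$$\|e\|+\lambda_J(e_J+e_{J+1})+\sum_{j\le J}\lambda_{j+1}(e_j+e_{j+1})\le\|e\|+4S+\tfrac32\lambda_{J+1}e_{J+1}\le3\|e\|+6S.\qquad∎$$

*Proof of Lemma 2.4.* We use the following result of Xiao and Zhang [23]. Suppose the components are convex and $M$-smooth and the composite objective is $\lambda$-strongly convex. Given the exact snapshot gradient, one Prox-SVRG epoch with $O(1+M/\lambda)$ queries reduces the expected gap by a factor of $8$.

Fix $j$. An epoch whose snapshot gradient has error $e$ is an exact epoch for $\phi+\psi_j+\langle e,\cdot\rangle$. Let $\mathrm{gap}$ and $\mathrm{gap}^e$ denote the gaps of the original and perturbed objectives. Strong convexity gives
$$\mathrm{gap}^e(y)\le\mathrm{gap}(y)+\|e\|\|y-v_j^*\|+\frac{\|e\|^2}{2\lambda_j}\le2\,\mathrm{gap}(y)+\frac{\|e\|^2}{\lambda_j}.$$
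The same bound holds with the two objectives exchanged. An epoch from $y$ to $y^+$ therefore satisfies
$$\mathbb E\,\mathrm{gap}(y^+)\le\tfrac12\mathrm{gap}(y)+\tfrac{5\nu}{4\lambda_j}.$$
Start at the minimizer of $\psi_j$, whose gap is at most $B^2/(2\lambda_j)$. After $O(\log(2+B^2/\nu))$ epochs we obtain $v_j$ with expected gap at most $3\nu/\lambda_j$. Hence $\mathbb E\lambda_j^2e_j^2\le6\nu$. Lemma 2.3, with one more estimate at $v_J$, finishes the proof. ∎

*Proof of Lemma 3.1.* Call a distribution admissible if it has mean $\pi$ and is supported on vectors $w\in[0,1/b]^n$ with $w-\pi\perp W$ and at most $3b$ nonzero entries.

Fix $U\succ0$ and start at $w=\pi$. Let $A$ be the set of coordinates strictly between $0$ and $1/b$, and suppose $|A|>2b$. After scaling $U_{AA}$ to have unit diagonal, at least $|A|/2>b$ of its eigenvalues are at most $2$. So there is a nonzero $v\perp W$, supported on $A$, with
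$$v^\top Uv\le2\sum_iU_{ii}v_i^2.$$
Move to one of the two endpoints of $(w+\mathbb Rv)\cap[0,1/b]^n$, with probabilities that preserve the mean. Each move shrinks $A$, and we stop when $|A|\le2b$.

The entries sum to $1$, so at most $b$ of them equal $1/b$. The final distribution is thus admissible. Orthogonality of martingale increments gives
$$\langle U,\operatorname{Cov}w\rangle\le2\sum_iU_{ii}\operatorname{Var}w_i\le\frac2{bn}\operatorname{tr}U.$$
The admissible covariances form a compact convex set. By the minimax theorem, one of them is $\preceq\frac2{bn}I$. The claim follows because $w-\pi\perp W$. ∎

**Lemma A.1.** *If each of $X_1,\dots,X_k$ is symmetric conditionally on the past, then $\Pr\big[|\sum_tX_t|>a\text{ and }\sum_tX_t^2\le V\big]\le V/a^2$.*

*Proof.* Let $X_t'=X_t\mathbf 1\{\sum_{j\le t}X_j^2\le V\}$. By symmetry these are martingale differences, and always $\sum_t(X_t')^2\le V$. On the stated event $X'=X$. Apply Chebyshev's inequality to $\sum_tX'_t$. ∎

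### A.2 Proof of Lemma 3.3

**Probes and cost.** All $y_t$ and $x_t$ lie in $\mathcal B$, and $t\|x_t-x_{t-1}\|=\|y_t-x_{t-1}\|\le2R$. Since $\mathbf h(\widetilde x)=0$, (3.1) gives $\mathbf h(x_t)\in R\mathcal V$ and
$$\xi_t=\mathbf h(x_{t-1})+t\big(\mathbf h(x_t)-\mathbf h(x_{t-1})\big)\in3R\mathcal V.$$
The set $\mathcal V$ is symmetric and convex, so $\widehat\xi_q\in3R\sqrt{|I_q|}\,\mathcal V$. Hence everything inspected in lines 3 and 4 is a probe.

Step $t$ costs $\Lambda^{O(1)}(b+\eta M/t)$ queries. Here $bT=O(n/p)$ and $\eta M\le bMR/(\tau\sqrt n)$.

By telescoping, $\widehat\xi_q$ is a combination of at most three vectors $\mathbf h(x_t)$. For $q>1$, the number $Z_q$ involves only $3b|I_q|$ entries of it, because $\pi$ cancels. Also $\sum_q|I_q|=(m+1)T$. So all discrepancies together cost $O(n+bTm)$ queries. The inspections cost $\Lambda^{O(1)}$ passes. Summing gives the query bound.

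**A pathwise inequality.** Let $\mathbf D(x)=(D_{h_i}(u,x))_i$, a nonnegative vector. Apply Lemma 2.2 to each $h_i$ and use $w_t\ge0$:
$$\langle d_t,y_t-u\rangle\ge\langle w_t,\ \xi_t-\mathbf h(u)+\mathbf D(x_t)\rangle+\bar\psi(y_t)-\bar\psi(u).$$
We have $\sum_t\langle\pi,\xi_t\rangle=Th(x_T)$ and $\sum_t\bar\psi(y_t)\ge T\bar\psi(x_T)$. Summing over $t$, and using the identity in Lemma 2.2, gives
$$T\big(\Phi(x_T)-\Phi(u)\big)\le\frac{R^2}{2\eta}+\frac\eta2\sum_t\|r_t\|^2+E_1+E_2,\tag{A.1}$$
where
$$E_1=\sum_t\langle\pi-w_t,\xi_t\rangle,\qquad E_2=\sum_t\langle w_t-\pi,\mathbf h(u)\rangle-\sum_t\langle w_t,\mathbf D(x_t)\rangle.$$

**Large discrepancies reveal a witness.** Call a discrepancy *clean* if none of its probes is a witness. Let $\Xi$ be the sum of squares of all discrepancies, and let $\Xi_{\rm cl}$ be the sum over the clean ones.

Condition on the history before step $t$. Consider a modified step that uses the exact gradient whenever $G(x)$ is a witness. All its estimation errors have conditional second moment at most $\nu$, by Lemma 3.1. It coincides with the actual step whenever $R\|r_t\|$ is clean. Lemma 2.4 therefore gives
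$$\mathbb E\big[R^2\|r_t\|^2\mathbf 1_{\rm clean}\big]=O(\Lambda^2R^2\nu).$$
The vector $\xi_t$ is determined before $w_t,w'_t$ are drawn, and the whole trajectory is independent of the batches $w'_t$. So Lemma 3.1 also gives
$$\mathbb E[X_t^2\mathbf 1_{\rm clean}]\le18R^2\nu,\qquad\mathbb E[Z_q^2\mathbf 1_{\rm clean}]\le9R^2|I_q|\nu.$$
Thus $\mathbb E\,\Xi_{\rm cl}\le\Xi_0$ for some $\Xi_0=O(\Lambda^2R^2T\nu)$.

Put $V=\Xi_0/p^2$. With probability at least $1-p$ we have $\Xi_{\rm cl}\le pV$. If this holds and $\Xi>V$, line 3 picks a clean discrepancy with probability at most $p$. Hence
$$\Pr[\Xi>V\text{ and no witness is returned}]\le2p.\tag{A.2}$$

**Bounding $E_1$.** Since $H$ is orthogonal,
$$-E_1=\sum_tX_t+\sum_t\langle w'_t-\pi,\xi_t\rangle=\sum_tX_t+\sum_qZ_q.$$
Each $X_t$ is symmetric given the history before $w_t,w'_t$ are drawn.

Group the rows $q>1$ into $m$ levels by the length of $I_q$. Given the trajectory, the $Z_q$ in one level depend on disjoint sets of batches, so they are independent. Exchanging the batches in the two halves of $I_q$ changes the sign of $Z_q$, so each is symmetric.

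Apply Lemma A.1 to the $X_t$ and to each level, with $a=\sqrt{(m+1)V/p}$. Since $Z_1^2\le\Xi$, we obtain
$$\Pr\big[\Xi\le V\text{ and }|E_1|>(m+2)a\big]\le p.\tag{A.3}$$

**Bounding $E_2$.** The algorithm cannot inspect the unknown point $u$. We use the negative term in $E_2$ to pay for the variance there.

Call a point $x$ with $\|x-\widetilde x\|\le R$ *good* if $|G(x)|_W\le\tau$ and $|\mathbf h(x)|_W\le\tau R$. The good points form a compact set containing $\widetilde x$. Let $x'$ minimize $\langle\pi,\mathbf D(x)\rangle$ over this set, and call the minimum $D_0$. Both are fixed before the run.

Every nonnegative vector $v$ satisfies $|v|_W\le\|v\|_1/\sqrt n=\sqrt n\langle\pi,v\rangle$. From $\mathbf h(u)=\mathbf h(x')+G(x')(u-x')+\mathbf D(x')$ we get
$$|\mathbf h(u)|_W\le3\tau R+\sqrt nD_0.$$
If $x_t$ is good, scale $\mathbf D(x_t)$ down to a vector $\mathbf D_t$ with $\langle\pi,\mathbf D_t\rangle=D_0$. Otherwise set $\mathbf D_t=0$. If $T_{\rm good}$ counts the good iterates, then
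$$E_2\le\sum_t\langle w_t-\pi,\ \mathbf h(u)-\mathbf D_t\rangle-T_{\rm good}D_0.$$
The sum is a martingale with variance at most $\frac{2T}b(3\tau R+2\sqrt nD_0)^2$. Since $bTp\ge32n$, Chebyshev's inequality shows that, with probability at least $1-p$,
$$E_2\le3R\sqrt{T\nu/p}+(T/2-T_{\rm good})D_0.\tag{A.4}$$
If $T_{\rm good}<T/2$, line 4 finds a witness with probability at least $1-p$.

**Conclusion.** Outside events of total probability $5p$, either a witness is returned or all of the following hold:
$$\Xi\le V,\qquad|E_1|\le(m+2)a,\qquad E_2\le3R\sqrt{T\nu/p}.$$
In the second case, the right side of (A.1) is at most $\Lambda^{O(1)}R\sqrt{T\nu}$. Divide by $T$ and use $\nu/T\le\tau^2/n$. ∎

### A.3 Proof of Theorem 3.4

**Correctness.** Within a stage, let
$$P_t=A_t\big(F(x_t)-F(x^*)\big)+\frac{\|z_t-x^*\|^2}{2\eta}.$$
Lemma 2.2 and the convexity of $\Psi$ give
$$P_t+\frac{\|y_t-z_{t-1}\|^2}{2\eta}\le P_{t-1}+\frac\eta2\|r_t\|^2\le P_{t-1}+\frac\varepsilon4.\tag{A.5}$$
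If the stage starts with gap $\Delta'$, then $P_0\le\frac32K\Delta'$. Since $A_K=2K$, it ends with gap at most $\frac34\Delta'+\frac\varepsilon8$. Every stage therefore starts with gap at most $\Delta$, and the last stage ends with gap at most $\varepsilon$.

**Number of halvings.** Apply (A.5) to the exact minimizer $y^*$ of $\phi+\psi_0$, for which $r_t=0$. Since $P_{t-1}\le2K\Delta$, we get $\|y^*-z_{t-1}\|^2\le8\Delta/\mu$.

The point in line 2 satisfies $\|y-y^*\|\le\frac M\lambda\|z_{t-1}-y^*\|$, and $M/\lambda=2\kappa/K^2$. Its residual is at most
$$M\|y-z_{t-1}\|\le3\kappa L\sqrt{8\Delta/\mu}.$$
Each step thus needs $O(\ell)$ halvings of the residual. The total is $O(K\ell^2)$.

**An attempt succeeds with probability at least $1/2$.** Here success means a halving or a witness. In each audited run $MR/\tau\le2\kappa\ell^C$, so $\Lambda=O(C\ell)$.

Suppose $\|v_j^*-v_{j-1}\|\le g/\lambda_j$. This holds for $j=0$ by strong convexity. By Lemma 3.3, with probability at least $1-5p$, run $j$ returns a witness or a point with gap at most $\Lambda^{O(1)}\ell^{-C}g^2/\lambda_j$. The exponent $O(1)$ does not depend on $C$, and $\ell\ge2$. So for large enough $C$, the second alternative implies
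$$\lambda_je_j\le\frac g{12(J+1)}.$$
Lemma 2.3 then gives $\|v_{j+1}^*-v_j\|\le g/\lambda_{j+1}$, which continues the induction. Thus, with probability at least $1-5p(J+1)=1/2$, either a witness appears or the final residual is at most $g/2$.

**Number of witnesses.** From now on assume $K\ge K_0\stackrel{\rm def}=80\ell^{2C}Q/n$.

The rows of a probe $G(y)$ are differences of the gradients $\nabla f_i$ at two points of $\operatorname{dom}\Psi$ at distance at most $R/K$. By (2.1), $R\le2g/(\mu K)$ and $g^2\ge\mu K\varepsilon/4$,
$$|G(y)|_{W^*}^2\le2\sigma+\frac{2\beta^2g^2}{\mu^2K^4}\le\frac{\tau^2}5.$$
Also $\|G(y)\|_F\le\sqrt nMR$. Both bounds pass to $\mathcal V$ by convexity. Hence each normalized witness $\widehat Y=Y/(\tau\sqrt n)$ satisfies
$$\|(I-P_W)\widehat Y\|_F^2>1,\qquad\|(I-P_{W^*})\widehat Y\|_F^2\le\tfrac15,\qquad\|\widehat Y\|_F\le B_0\stackrel{\rm def}=2\kappa\ell^C.$$

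The definition of $W$ gives $(I+\Sigma)^{-1}\succeq\frac12(I-P_W)$. Adding $\widehat Y\widehat Y^\top$ to $\Sigma$ therefore multiplies $\det(I+\Sigma)$ by
$$\det\big(I+\widehat Y^\top(I+\Sigma)^{-1}\widehat Y\big)\ge1+\operatorname{tr}\big(\widehat Y^\top(I+\Sigma)^{-1}\widehat Y\big)\ge\tfrac32.$$
After $k$ witnesses, the $s$ largest eigenvalues of $\Sigma$ are at most $kB_0^2$. The others sum to at most $\operatorname{tr}((I-P_{W^*})\Sigma)\le k/5$. Consequently
$$k\ln\tfrac32\le\ln\det(I+\Sigma)\le s\ln(1+kB_0^2)+k/5.$$
Since $\ln\frac32>\frac25$, we get $k=\widetilde O(s)$. It also follows that $\dim W\le1+\log_2\det(I+\Sigma)=\widetilde O(s)$ at all times.

**Total cost.** By Lemma 3.3, an attempt costs $\widetilde O\big(n+\frac{s\kappa}{nK^2}\big)$ queries. This is $\widetilde O(n)$ because $nK\ge\sqrt{s\kappa}$. The expected number of attempts is $\widetilde O(K+s)=\widetilde O(K)$.

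Choose $C'$ so that the expected cost is at most $\frac14nK\ell^{C'}$. Each trial with $K\ge K_0$ then finishes with probability at least $3/4$. The budgets only double between trials, so the expected total cost is $\widetilde O(nK_0)=\widetilde O(Q)$. ∎

## B Proof of Theorem 4.1

We give distributions of instances, so it suffices to consider deterministic algorithms. The starting point is $0$.

Replacing $f_i$ by $\rho^2f_i(\cdot/\rho)$ preserves $L$ and $\beta$, and multiplies $\sigma$ and all gaps by $\rho^2$. We apply this rescaling at the end.

Let $\chi_a(t)$ equal $0$ for $t\le0$, $t^2/(2a)$ on $[0,a]$, and $t-a/2$ for $t\ge a$.

### B.1 The Instances

**Majority.** Let each $f_i$ be $\langle v,\cdot\rangle$ or $-\langle v,\cdot\rangle$, where the two counts differ by one or two. Scale $v$ so that the initial gap is $2\varepsilon$. An $\varepsilon$-approximate minimizer reveals the majority sign. This takes $\Omega(n)$ queries by the classical randomized lower bound for majority. There are at most two exact clusters.

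**Hidden chain.** Let $k\le n/2$ and $\Gamma=4n\mu k$. Choose uniformly random orthonormal $u_1,\dots,u_k$. Put $\alpha_0=1$ and $\alpha_j=\langle u_j,x\rangle$. The links are
$$h_j(x)=\Gamma\,\chi_{1/(2k)}\Big(\alpha_{j-1}-\alpha_j-\frac1{4k}\Big),\qquad j\in[k].$$
Assign them to distinct uniformly random indices, their *owners*. All other components are zero. There are $k+1$ exact clusters, and the components are $16n\mu k^2$-smooth.

At $x=\sum_ju_j$ we have $F=\mu k/2$. If $\alpha_k\le1/4$, then $\chi_a(t)\ge t-a/2$ gives $F\ge\Gamma/(4n)=\mu k$. Such a point has gap at least $\mu k/2$. The initial gap is at most $4\mu k$.

**Parallel chains.** Let $m\le n$ and $\Gamma=8\mu mk$. Choose uniformly random orthonormal $u_{a,j}$ for $a\in[m]$ and $j\in[k]$. Define
$$\operatorname{smax}(v)=\max_q\Big\{\langle q,v\rangle-\frac{\|q\|^2}{16k}\Big\},$$
where $q$ ranges over probability vectors. This function is convex, $1$-Lipschitz and $8k$-smooth. It lies between $\max_jv_j-\frac1{16}$ and $\max_jv_j$. Locally, it does not depend on entries more than $\frac1{8k}$ below the largest. Put
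$$h_a(x)=\Gamma\operatorname{smax}\Big(0,\ \big(1-\tfrac j{2k}-\langle u_{a,j},x\rangle\big)_{j\in[k]}\Big).$$
Divide the indices into $m$ groups with sizes $n_a\in\{\lfloor n/m\rfloor,\lceil n/m\rceil\}$. Each member of group $a$ receives the function $\frac n{mn_a}h_a$, which is $128\mu mk^2$-smooth.

At $x=\sum u_{a,j}$ we have $F\le\mu mk/2$. If $\langle u_{a,k},x\rangle\le1/8$ for at least half of the groups, then
$$F\ge\tfrac12\big(\tfrac5{16}-\tfrac1{16}\big)\Gamma=\mu mk.$$
Such a point has gap at least $\mu mk/2$. The initial gap is at most $\frac{17}2\mu mk$.

**A wall against large queries.** In both chain instances, each component $h$ is $2\Gamma$-Lipschitz and has $|h(0)|\le2\Gamma$. For a large $B$, replace it by
$$\widetilde h=h+\chi_B(\omega-h),\qquad\omega(x)=4\Gamma\Big(\sqrt{B^2+\|x\|^2}-3B\Big).$$
The map $(a,a')\mapsto a+\chi_B(a'-a)$ is convex and nondecreasing in both arguments, so $\widetilde h$ is convex. We have $\widetilde h\ge h$, with equality for $\|x\|\le B$. The gap estimates above therefore remain valid.

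Beyond a radius $B'$ that depends only on $B$ and $\Gamma$, every component equals $\omega-B/2$. Enlarge $B'$ so that all points beyond it also have the large gaps stated above.

Finally, $\nabla\widetilde h=(1-\theta)\nabla h+\theta\nabla\omega$, where $\theta=\chi_B'(\omega-h)\in[0,1]$ is $(6\Gamma/B)$-Lipschitz. Hence $\|\nabla\widetilde h\|\le4\Gamma$ and
$$\|\nabla\widetilde h(x)-\nabla\widetilde h(y)\|\le\|\nabla h(x)-\nabla h(y)\|+O\Big(\frac{\Gamma+\Gamma^2}B\Big)\|x-y\|.\tag{B.1}$$
We take $B$ large enough that the last term affects only the constants below.

### B.2 Proof Details

Consider a *censored* run that reveals the random vectors one at a time.

- In the hidden chain, a query to the owner of the first unrevealed link reveals its vector.
- In the parallel chains, a query to group $a$ reveals the next vector of chain $a$.

Each query is then answered with all unrevealed vectors replaced by zero.

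Condition on the owners, the revealed vectors and the transcript. Each unrevealed vector is then uniform on the unit sphere orthogonal to the revealed ones. For large $d$, Chebyshev's inequality and a union bound give the following with probability at least $0.99$. Every query or output of norm at most $B'$ has inner product less than $\frac1{8k}$ in absolute value with every vector not revealed before it.

On this event, the censored and true runs coincide:

- Queries beyond $B'$ see only the wall.
- In the hidden chain, a link with two unrevealed vectors vanishes near the query.
- In a parallel chain, each entry after the newly revealed one lies more than $\frac1{2k}-\frac1{4k}>\frac1{8k}$ below it, and so has no effect.

For the parallel chains, $mk/2$ queries complete at most half of the chains. The output then has gap at least $\mu mk/2$.

For the hidden chain, consider the moment when link $j-1$ is revealed. Given the transcript and the earlier owners, the owner of link $j$ is uniform on at least $n/2$ indices. It is found within the next $n/100$ queries with probability at most $1/50$. Revealing all links in $nk/200$ queries requires at least $k/2$ such events. By Markov's inequality, this has probability at most $1/25$. Otherwise the output has gap at least $\mu k/2$.

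Now rescale each instance so that its gap bound becomes $2\varepsilon$. The initial gap is then at most $34\varepsilon$. Let $c>0$ be a small absolute constant. Whenever the indicated $k$ is at least $1$, we obtain the following bounds.

1. The hidden chain with $k=\lfloor\min\{s/2,\,c\sqrt{\kappa/n}\}\rfloor$ gives $\Omega(\min\{ns,\sqrt{n\kappa}\})$.
2. The parallel chains with $m=s$ and $k=\lfloor c\sqrt{\kappa/s}\rfloor$ have $s$ exact clusters and give $\Omega(\sqrt{s\kappa})$.
3. Take $m=n$ and put all indices in one cluster. The rescaled squared gradient norms are $O(\Gamma^2\varepsilon/(\mu nk))=O(nk\mu\varepsilon)$. So (1.2) holds for $k=\lfloor c\min\{\sqrt{\kappa/n},\,\sigma/(n\mu\varepsilon)\}\rfloor$. This gives $\Omega(\min\{\sqrt{n\kappa},\,\sigma/(\mu\varepsilon)\})$.
4. Again take $m=n$ and one cluster. The $h_a$ depend on orthogonal subspaces, so (B.1) gives
$$\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2=O(n\mu^2k^4)\,\|x-y\|^2.$$
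Thus Definition 2.1 holds for $k=\lfloor c\min\{\sqrt{\kappa/n},\,n^{-1/4}\sqrt{\beta/\mu}\}\rfloor$. This gives $\Omega(\min\{\sqrt{n\kappa},\,n^{3/4}\sqrt{\beta/\mu}\})$.

If one of these values of $k$ is zero, the corresponding bound is $O(n)$ and follows from the majority instance. The largest of the five bounds is $\Omega(\min\{n+\sqrt{n\kappa},Q\})$. ∎

## C Proof of Theorem 5.1

**Upper bound.** Sample $\lceil27N\ln(20n)\rceil$ independent uniform indices, and let $\widehat f$ be the average of their functions. By Chernoff's bound, with probability at least $0.9$ every cluster has between $2/3$ and $4/3$ times its true frequency in the sample. Assume this holds.

Functions in one cluster have the same Bregman divergence on $\operatorname{dom}\Psi$. So $\omega=\frac32\widehat f$ satisfies $\frac12D_\omega\le D_f\le D_\omega$ there.

At the current point $x$, make one pass and form the model
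$$F_x(y)=f(x)+\langle\nabla f(x),y-x\rangle+D_\omega(y,x)+\Psi(y).$$
We have $F_x\ge F$ and $F_x(x)=F(x)$, so the gap of $x$ for $F_x$ is at most its gap for $F$.

The model has $\widetilde O(N)$ components, each $\frac32L$-smooth, and an $(s,0,0)$ raw clustering. Minimize it to accuracy $c\varepsilon/\kappa$, for a small constant $c$, by running AuditSVRG alongside Katyusha. One proximal gradient step then gives $x^+$ and $r\in\partial F_x(x^+)$ with $\|r\|^2\le\mu\varepsilon/2$. This inequality can be checked, and we repeat if it fails. The expected cost is
$$\widetilde O\big(\min\{N+\sqrt{N\kappa},\ Ns+\sqrt{s\kappa}\}\big).$$

The strong convexity of $\Psi$ gives
$$F_x(x^*)\ge F_x(x^+)+\langle r,x^*-x^+\rangle+D_\omega(x^*,x^+)+\tfrac\mu2\|x^*-x^+\|^2.$$
Also $F_x(x^*)\le F(x^*)+\frac12D_\omega(x^*,x)$. Together these give
$$F(x^+)-F(x^*)+D_\omega(x^*,x^+)\le\tfrac12D_\omega(x^*,x)+\varepsilon/4.$$
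Initially $D_\omega(x^*,x)\le\frac32\kappa\Delta$, so $O(\ell)$ such steps reach accuracy $\varepsilon$. Markov's inequality turns the expected cost into the stated bound.

**Lower bound.** Apply Theorem 4.1 with $N$ components and $\sigma=\beta=0$, and repeat each component $n/N$ times. A query to the repeated instance is one query to the original. This gives $\Omega(\min\{\sqrt{N\kappa},\,Ns+\sqrt{s\kappa}\})$. The majority instance gives $\Omega(n)$, and its clusters have at least $n/2-1\ge n/N$ members. ∎
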